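# Sparsity Limits of Near-Optimal Multiple-Kernel Regression with Bessel Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-kernel regression with generalized total-variation (gTV) regularization has a solution with at most \(M\) adaptively placed kernels, where \(M\) is the number of samples. We study how far this count can be lowered if the fitted values are kept exactly and the \(\ell_1\) norm of the weights may exceed the minimal gTV by a factor \(C\) that is independent of \(M\). We consider any finite family of radial Bessel-potential (Matérn) kernels and increasingly fine regular grids in the unit cube of dimension \(d\ge2\). We prove that the asymptotic worst-case number of kernels per sample tends to \(1\) as \(C\downarrow1\) and to \(1/(d+1)\) as \(C\to\infty\). The second limit extends to well-spread scattered sites if the smallest order \(s\) in the family is such that either \(d\ge4\) and \(s-d\) is not an even integer, or \(d=3\) and \(s\) is not an integer. Our constants are not explicit.

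**Keywords:** Multiple-kernel regression, representer theorem, generalized total variation, Matérn kernels, lower bounds.

## 1. Introduction

Supervised learning asks for a function \(f:\mathbb R^d\to\mathbb R\) that explains labels \(y_1,\dots,y_M\) observed at distinct sites \(X=\{x_1,\dots,x_M\}\). In the model of Aziznejad and Unser (2018), \(f\) has \(N\) components, each with its own regularization operator. It is found by solving

\[
\min_{f=f_1+\dots+f_N}\ \sum_{m=1}^M \mathrm E(f(x_m),y_m)+\lambda\sum_{n=1}^N\|\mathrm L_nf_n\|_{\mathcal M}. \tag{1}
\]

Their representer theorem provides a solution

\[
f=\sum_{j=1}^{S}a_j\,k_{n_j}(\cdot-z_j),\qquad k_n=\mathrm L_n^{-1}\delta, \tag{2}
\]

with \(S\le M\) and with gTV equal to \(\|a\|_{\ell_1}\). We call \(S\) the *size* of the expansion (2) and \(\|a\|_{\ell_1}\) its *cost*.

Each term of (2) has \(d+1\) free parameters, yet the bound \(S\le M\) is the same as with fixed centers. We ask how much smaller the size can be made while the cost stays under control.

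### 1.1 Counting Kernels in Machine Learning

The bound \(M\) goes back to Fisher and Jerome (1975). It persists in the general theories of Unser et al. (2017), Boyer et al. (2019), and Bredies and Carioni (2020). Debarre et al. (2022) identify the sparsest exact minimizers for linear splines in one dimension. Maurey's sampling argument (see Barron, 1993) lowers the size without raising the cost, but it changes the fitted values.

If the cost is ignored, one can interpolate with the difference of two nearby expansions. This idea underlies the bound of twice the generic rank of Blekherman and Teitler (2015), and the bound of about \(2M/d\) neurons of Madden and Thrampoulidis (2024). It loses a factor of two and gives no estimate of the weights.

The closest work that controls both quantities is that of Bubeck et al. (2020), on ReLU networks. They obtain near-optimal size and weight up to logarithmic factors, for an approximate fit at nearly orthogonal inputs. Their weight is compared with that required by the worst labels.

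### 1.2 Toward Fewer Kernels at Bounded Cost

We require an exact fit and compare the cost with the optimum *for the same labels*. Let \(S_C(X)\) be the least \(S\) such that every label vector on \(X\) has an interpolant of size at most \(S\) whose cost is at most \(C\) times the minimal gTV. For the grids \(X_\ell=\{1/\ell,2/\ell,\dots,1\}^d\), set

\[
\rho(C)=\limsup_{\ell\to\infty}\frac{S_C(X_\ell)}{\ell^d},\qquad C\ge1.
\]

The representer theorem says that \(\rho\le1\). For every \(d\ge2\) and every finite family of radial Bessel kernels, we prove that

\[
\lim_{C\downarrow1}\rho(C)=1,\qquad \lim_{C\to\infty}\rho(C)=\frac1{d+1}. \tag{3}
\]

Our contributions are the following.

- A representer theorem on grids with \((\frac1{d+1}+\varepsilon)M\) kernels and a cost ratio that depends on neither \(M\) nor the labels (Theorem 7). The fraction \(1/(d+1)\) is optimal.
- Labels on the same grids for which every nearly exact minimizer has almost \(M\) kernels (Theorem 9). Minimizing gTV can therefore use nearly \(d+1\) times as many kernels as an interpolant of comparable cost.
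- An extension of the first result to scattered sites most of which are separated, under the conditions on \(d\) and \(s\) given in the abstract (Theorem 12).

The central difficulty is to make the cost ratio uniform in \(M\). Section 2 collects estimates for the kernels, and Section 3 gives a general criterion for such uniformity. We treat grids in Section 4 and scattered sites in Section 5. Section 6 contains examples. The technical proofs are in the appendices.

## 2. Preliminaries and Notations

Throughout, \(d\ge2\), \(X\subset[0,1]^d\), and \(h=M^{-1/d}\). The Euclidean norm is \(|\cdot|\), its unit ball in \(\mathbb R^r\) is \(B_2^r\), and \(e_i\) is a canonical basis vector. For a matrix \(J\), we write \(\operatorname{vol}J=\det(J^TJ)^{1/2}\). Constants \(C,c>0\) may depend on \(d\) and the kernels, but never on \(M\).

Let \(G_s=\mathcal F^{-1}\{(1+|\omega|^2)^{-s/2}\}\). Our kernels are

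\[
k_n(x)=w_nG_{s_n}(x/\sigma_n),\qquad s_n>d,\quad w_n,\sigma_n>0,\quad n=1,\dots,N,
\]

and \(\mathrm L_n\) has the frequency response \(1/\hat k_n\). Put \(s=\min_ns_n\) and \(\nu=(s-d)/2\), and fix an even integer \(q>s\). We denote by \(k\) any kernel of order \(s\) in the family, by \(\sigma\) its width, and by \(\mathrm L\) its operator. We use the classical formulas

\[
k(x)=c_0\int_0^\infty e^{-t}t^{\nu-1}e^{-|x|^2/(4\sigma^2t)}\,dt=A(|x|^2)+\varphi(|x|^2)B(|x|^2). \tag{4}
\]

Here \(A\) and \(B\) are entire and \(B(0)\ne0\). The function \(\varphi(t)\) is \(t^\nu\) if \(\nu\notin\mathbb N\), and \(t^\nu\log t\) otherwise. Set \(k_\circ(x)=\varphi(|x|^2)\) and \(k^h(x)=h^{-2\nu}k(hx)\).

By the integral in (4), each derivative of \(k^h\) of order \(q\) extends holomorphically to the complex ball of radius \(|x|/4\) about any real \(x\neq0\). It is bounded there by \(C|x|^{2\nu-q}\). The same holds for \(k_\circ\), by homogeneity. Cauchy's estimates then give

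\[
|\partial^\gamma k^h(x)|\le C^{|\gamma|}\,|\gamma|!\,|x|^{2\nu-|\gamma|},\qquad|\gamma|\ge q. \tag{5}
\]

By the second formula in (4), these derivatives converge to those of \(B(0)k_\circ\) as \(h\to0\), locally uniformly off the origin. Note that \(2\nu-q<-d\).

For \(y\in\mathbb R^M\), let \(\|y\|_X\) be the minimum of \(\sum_n\|\mathrm L_nf_n\|_{\mathcal M}\) subject to \((\sum_nf_n)|_X=y\). This is a norm, because the kernels are bounded and strictly positive definite. The following is Theorem 6 of the cited paper, applied to a diagonal operator as in its Theorem 8.

**Theorem 1 (Aziznejad and Unser (2018))** *Every \(y\in\mathbb R^M\) is interpolated by an expansion of size at most \(M\) and cost \(\|y\|_X\).*

Write \(v_n(z)=k_n(\cdot-z)|_X\) and \(v(z)=k(\cdot-z)|_X\). By Theorem 1, the unit ball \(K\) of \(\|\cdot\|_X\) is the convex hull of the *atoms* \(\pm v_n(z)\).

**Lemma 2** *(a) For every multi-index \(\beta\) and every \(z\notin X\), we have \(\|\partial^\beta v(z)\|_X\le C_\beta\operatorname{dist}(z,X)^{-|\beta|}\).*

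*(b) If \(X=X_\ell\) and \(|z-x_m|\le\eta h\) with \(\eta\le1/4\), then \(\|v(z)-v(x_m)\|_X\le\varpi(\eta)\). The function \(\varpi\) does not depend on \(\ell\) and tends to \(0\) with \(\eta\).*

The proof is in Appendix A.

**Lemma 3** *For every subspace \(F\subset\mathbb R^M\) of dimension \(r\),*

\[
\operatorname{vol}_r(K\cap F)\le2^M\big(Ch^{2\nu}M^{-1/2}\big)^r\operatorname{vol}_r(B_2^r).
\]

**Proof** Since \(\delta\in B^0_{1,\infty}\), every \(k_n\) lies in the Besov space \(B^s_{1,\infty}(\mathbb R^d)\). Hence the expansions of cost at most one are bounded in that space. For \(s>d\), the restriction of its unit ball to a fixed Euclidean ball can be covered by \(2^M\) balls of radius \(CM^{-s/d}\) in the supremum norm (Edmunds and Triebel, 1996, Section 3.3). Thus \(K\) is covered by \(2^M\) Euclidean balls of radius \(CM^{1/2-s/d}=Ch^{2\nu}M^{-1/2}\). Intersect these balls with \(F\). ∎

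## 3. From Determinants to Sparse Interpolation

We first recall the volume-ratio theorem.

**Theorem 4 (Szarek (1978); see Pisier (1989, Theorem 6.1))** *Let \(U\supset B_2^r\) be a symmetric convex body with \(\operatorname{vol}_r(U)\le R^r\operatorname{vol}_r(B_2^r)\). For \(1\le j\le r\), there is a subspace \(V\) of codimension \(j\) such that \(U\cap V\subset(4\pi R)^{r/j}B_2^r\).*

Our criterion turns the approximate realization of a linear system into exact interpolation at bounded cost.

**Proposition 5** *Given \(\varepsilon,\alpha,c>0\), there is a \(\Gamma>0\), independent of \(M\) and \(X\), with the following property. Assume that*

- *\(J\) is an \(M\times r\) matrix with \(r\ge\varepsilon M\), whose columns have \(\|\cdot\|_X\)-norm at most \(\alpha\), and \(\operatorname{vol}J\ge(ch^{2\nu})^r\);*
- *for each \(u\in\mathbb R^r\) with \(\|u\|_{\ell_1}\le1\), there is an expansion \(f_u\) of size at most \(S\) and cost at most \(W\), such that \(f_u|_X\) is continuous in \(u\) and \(\|f_u|_X-Ju\|_X\le1/(2\Gamma)\).*

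*Then every \(y\) has an interpolant of size at most \(S+M-r+\lceil\varepsilon M\rceil\) and cost at most \((4+2\Gamma W)\|y\|_X\).*

**Proof** The body \(U=\{u:\|Ju\|_X\le1\}\) contains \(U_0=(\alpha\sqrt r)^{-1}B_2^r\). By Lemma 3 and \(\varepsilon M\le r\le M\),

\[
\operatorname{vol}_r(U)=\frac{\operatorname{vol}_r(K\cap J\mathbb R^r)}{\operatorname{vol}J}\le\big(2^{1/\varepsilon}C\alpha/c\big)^r\operatorname{vol}_r(U_0).
\]

Theorem 4 and \(\|u\|_{\ell_1}\le\sqrt r\,|u|\) give a subspace \(V\subset\mathbb R^r\) of codimension \(\lceil\varepsilon M\rceil\) on which

\[
\|u\|_{\ell_1}\le\tfrac{\Gamma}{3}\|Ju\|_X, \tag{6}
\]

with \(\Gamma\) independent of \(M\) and \(X\).

The quotient \(\mathbb R^M/JV\) has dimension \(b=M-r+\lceil\varepsilon M\rceil\). Let \(\bar K\) be the image of \(K\) in it. Choose finitely many atoms whose images have a convex hull \(\Pi\supset\bar K/2\), and triangulate \(\partial\Pi\) without new vertices.

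Every vector of the quotient is then a nonnegative combination of the at most \(b\) vertices of a simplex. The coefficients are continuous functions of the vector, and their sum is the gauge of \(\Pi\). Lifting each vertex to its atom yields an expansion \(g_y\) of size at most \(b\) and cost at most \(2\|y\|_X\). It is continuous in \(y\) and satisfies

\[
y=g_y|_X+Ju(y),\qquad u(y)\in V.
\]

By (6), the continuous map \(u(\cdot)\) obeys \(\|u(y)\|_{\ell_1}\le\Gamma\|y\|_X\).

For \(y\in K\), set \(\Phi(y)=(g_y+\Gamma f_{u(y)/\Gamma})|_X\). Then \(\|\Phi(y)-y\|_X\le1/2\). If \(\|y_0\|_X=1/2\), the continuous map \(y\mapsto y_0+y-\Phi(y)\) sends \(K\) into itself. Brouwer's theorem gives a \(y\) with \(\Phi(y)=y_0\). This is an interpolant of \(y_0\) of size at most \(S+b\) and cost at most \(2+\Gamma W\). The general case follows by scaling. ∎

## 4. Regular Grids

In this section, \(X=X_\ell\), so that \(M=\ell^d\) and \(h=1/\ell\).

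### 4.1 A Representer Theorem with Fewer Kernels

Consider a line parallel to the first axis. Kernels placed on it midway between the layers of the grid, with alternating signs, cancel at every site. We can thus give them large weights with little effect on the fit. Small displacements of their centers then act as additional linear parameters.

We need these parameters to be independent. Let

\[
\Lambda=\mathbb Z^{d-1}\times(d+1)\mathbb Z,\qquad (\mathrm TF)(x)=F(x)-F(x-e_1),\qquad Q=\mathrm T^qk_\circ.
\]

For \(j=0,\dots,d\) and \(\xi\in\mathbb R^d\), define the absolutely convergent series

\[
F_j(\xi,z)=\sum_{\lambda\in\Lambda}e^{\mathrm i\xi\cdot\lambda}\,Q(je_d+\lambda-z).
\]

Let \(\mathbf S(\xi,z')\) be the square matrix with rows \((F_j,\nabla_zF_j)\), evaluated at \(z=(\frac12,z')\).

**Lemma 6** *There is a \(z'\in\mathbb R^{d-1}\setminus\mathbb Z^{d-1}\) such that \(\det\mathbf S(\xi,z')\ne0\) for almost every \(\xi\).*

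The proof is in Appendix B. We can now establish our main result.

**Theorem 7 (Constant-factor representer theorem on grids)** *For every \(\varepsilon>0\), there are \(C_\varepsilon\) and \(\ell_0\) such that the following holds for \(\ell\ge\ell_0\). Every \(y\in\mathbb R^M\) is interpolated on \(X_\ell\) by an expansion of size at most \((\frac1{d+1}+\varepsilon)M\) and cost at most \(C_\varepsilon\|y\|_X\).*

**Proof** Let \(\varepsilon<1/2\), and take \(z=(\frac12,z')\) from Lemma 6. Put \(z_\lambda=h(\lambda+z)\) and \(\Lambda_\ell=\Lambda\cap[1,\ell]^d\). This set has at most \(M/(d+1)\) elements. Let \(J_0\) have the columns \(v(z_\lambda)\) and \(h\partial_iv(z_\lambda)\), for \(\lambda\in\Lambda_\ell\) and \(1\le i\le d\). Since \(\operatorname{dist}(z_\lambda,X)\ge h/2\), Lemma 2 bounds their norms uniformly.

*The determinant.* Let \(\Lambda'_\ell=\{\lambda\in\Lambda_\ell:\lambda_1>q,\ \lambda_d\le\ell-d\}\). Apply \(h^{-2\nu}\mathrm T^q\) to the columns of \(J_0\), viewed as functions on \(\{1,\dots,\ell\}^d\). Keep the rows \(\mu+je_d\) and the columns attached to \(\lambda\), for \(\mu,\lambda\in\Lambda_\ell'\) and \(0\le j\le d\).

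The result is a multilevel block Toeplitz matrix of order \((1-o(1))M\). Its entries are \((\mathrm T^qk^h)(je_d+\mu-\lambda-z)\) and the derivatives of this expression in \(z\). By (5) and dominated convergence, its blocks converge in \(\ell_1(\Lambda)\) to the Fourier coefficients of \(B(0)\mathbf S(\cdot,z')\). It is therefore within \(o(1)\), in operator norm, of the finite section with that symbol.

We use the block Szegő theorem (Tilli, 1998). For a continuous matrix symbol and boxes whose sides tend to infinity, the empirical distribution of the singular values of the sections converges weakly to that of the symbol at a uniformly random frequency. By Lemma 6, the limit has no mass at zero. Since \(\|\mathrm T^q\|\le2^q\), there is a \(c=c(\varepsilon)\) such that, for large \(\ell\), the matrix \(J_0\) has \(r\ge(1-\varepsilon)M\) singular values of size at least \(2ch^{2\nu}\).

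By the Cauchy–Binet formula, the sum of \((\operatorname{vol}J)^2\) over the submatrices \(J\) formed by \(r\) columns of \(J_0\) is at least \((2ch^{2\nu})^{2r}\). There are at most \(2^M\le4^r\) such submatrices, so one has \(\operatorname{vol}J\ge(ch^{2\nu})^r\). Let \(\Gamma\) be the corresponding constant of Proposition 5.

*The cancellation.* We claim that

\[
\Big\|\sum_{\lambda\in\Lambda_\ell}(-1)^{\lambda_1}v(z_\lambda)\Big\|_X\le ChM. \tag{7}
\]

Fix \(\lambda_2,\dots,\lambda_d\). The sum over all \(\lambda_1\in\mathbb Z\) converges absolutely. It vanishes at each site \(hm\), because \(\lambda_1\mapsto2m_1-1-\lambda_1\) preserves the distance to that site and reverses the sign. The sum over \(1\le\lambda_1\le\ell\) is thus minus the sum of two tails. Up to sign, each tail has the form

\[
\sum_{i\ge0}(-1)^iv^{(i)}=\tfrac12v^{(0)}+\tfrac12\sum_{i\ \rm even}\big(v^{(i)}-2v^{(i+1)}+v^{(i+2)}\big).
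\]

The centers of \(v^{(i)},v^{(i+1)},v^{(i+2)}\) span a segment at distance at least \((i+\frac12)h\) from \(X\). By Lemma 2, the second differences have norm at most \(C(1+i)^{-2}\). Each of the at most \(\ell^{d-1}=hM\) lines therefore contributes \(O(1)\), which proves (7).

*The expansion.* Let \(\|u\|_{\ell_1}\le1\). After padding \(u\) with zeros, write

\[
Ju=\sum_{\lambda\in\Lambda_\ell}\big(a_\lambda v(z_\lambda)+h\,b_\lambda\cdot\nabla v(z_\lambda)\big).
\]

Let \(b'_\lambda\) be the projection of \(b_\lambda\) onto the Euclidean ball of radius \(1/(\varepsilon M)\), and let \(b''_\lambda=b_\lambda-b'_\lambda\). At most \(\varepsilon M\) of the \(b''_\lambda\) are nonzero. For \(\tau\ge4/\varepsilon\), put \(t_\lambda=(-1)^{\lambda_1}Mb'_\lambda/\tau\), so that \(|t_\lambda|\le1/(\varepsilon\tau)\le1/4\). Define

\[
f_u=\sum_\lambda\Big(a_\lambda+(-1)^{\lambda_1}\frac\tau M\Big)k(\cdot-z_\lambda-ht_\lambda)
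+\tau\sum_{\lambda,i}b''_{\lambda,i}\Big(k\big(\cdot-z_\lambda-\tfrac h\tau e_i\big)-k(\cdot-z_\lambda)\Big).
\]

Its samples are continuous in \(u\). Its size is at most \(M/(d+1)+(d+1)\varepsilon M\), and its cost is at most \(1+3\tau\). Taylor's formula, Lemma 2, and (7) give

\[
\|f_u|_X-Ju\|_X\le C\sum_\lambda\Big(|a_\lambda||t_\lambda|+\frac\tau M|t_\lambda|^2+\frac{|b''_\lambda|}\tau\Big)+C\tau h\le\frac C{\varepsilon\tau}+C\tau h.
\]

Choose \(\tau\), and then \(\ell_0\), so that this is at most \(1/(2\Gamma)\). Proposition 5 gives size at most \(M/(d+1)+(d+3)\varepsilon M+1\), with a cost ratio independent of \(M\). Renaming \(\varepsilon\) finishes the proof. ∎

### 4.2 Lower Bounds

The usual count of parameters shows that the fraction in Theorem 7 is optimal, however many kernels the family contains.

**Proposition 8** *For any \(X\) and almost every \(y\), every interpolant has size at least \(M/(d+1)\).*

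**Proof** Let \(S<M/(d+1)\). Fix the kernel of each of the \(S\) terms, and specify which centers coincide with which sites. The samples depend smoothly on the remaining parameters, of which there are fewer than \(M\). Each of these finitely many maps has a null image. ∎

We next show that the saving disappears when the cost must be close to minimal. Put \(\kappa_n=\lim_{|\omega|\to\infty}|\omega|^s\hat k_n(\omega)\), which is zero if \(s_n>s\). Number the kernels so that \(\kappa_1\) is largest. For \(m\in\{1,\dots,\ell\}^d\), write \(\epsilon_m=(-1)^{m_1+\dots+m_d}\), and consider the labels

\[
y(t)=\sum_m\epsilon_mt_m\,v_1(hm),\qquad t\in[0,1]^M.
\]

**Theorem 9 (Nearly exact minimizers need almost \(M\) kernels)** *For every \(\varepsilon\in(0,1)\), there are \(\delta>0\) and \(\ell_0\) such that the following holds for \(\ell\ge\ell_0\) and for all \(t\) outside a set of measure at most \(2^{-M}\). Every interpolant of \(y(t)\) on \(X_\ell\) with cost at most \((1+\delta)\|y(t)\|_X\) has size greater than \((1-\varepsilon)M\).*

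**Proof** We first confine the centers with a dual certificate, and then compare volumes.

*The certificate.* Let \(\Omega=\pi(1,\dots,1)+2\pi\mathbb Z^d\) and

\[
\mathcal E(x)=\sum_{\omega\in\Omega}|\omega|^{-s}e^{\mathrm i\omega\cdot x}.
\]

This analogue of the classical Euler spline is continuous and satisfies \(\mathcal E(x+e_i)=-\mathcal E(x)\). The phases of its terms all agree only for \(x\in\mathbb Z^d\). Hence, for \(\eta\in(0,1/4]\), there is a \(\gamma=\gamma(\eta)\in(0,1)\) such that \(|\mathcal E|\le(1-\gamma)\mathcal E(0)\) at distance at least \(\eta\) from \(\mathbb Z^d\).

Let \(\delta<1\). Take \(\psi\in C_c^\infty((0,1)^d)\) with \(0\le\psi\le1\) and \(\int\psi\ge1-\delta\). Poisson's formula gives

\[
h^{-2\nu}\sum_m\epsilon_m\psi(hm)k_n(z-hm)=\sum_{\omega\in\Omega}\int\hat\psi(\xi)\,h^{-s}\hat k_n(\xi+\omega/h)\,e^{\mathrm i(\xi+\omega/h)\cdot z}\frac{d\xi}{(2\pi)^d}.
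\]

Here \(h^{-s}\hat k_n(\xi+\omega/h)\) tends to \(\kappa_n|\omega|^{-s}\) and is at most \(C|\omega|^{-s}(1+|\xi|)^s\). Let \(g_n(z)\) be the left-hand side divided by \(\kappa_1\mathcal E(0)\). By dominated convergence, uniformly in \(z\),

\[
g_n(z)=\frac{\kappa_n}{\kappa_1}\,\psi(z)\,\frac{\mathcal E(z/h)}{\mathcal E(0)}+o(1). \tag{8}
\]

Consider an interpolant (2) of \(y(t)\) with cost at most \((1+\delta)\|y(t)\|_X\le\|t\|_{\ell_1}+\delta M\). Since \(g_n(z)\) is one fixed linear functional applied to \(v_n(z)\),

\[
\sum_ja_jg_{n_j}(z_j)=\sum_m\epsilon_mt_mg_1(hm)\ge\|t\|_{\ell_1}-\delta M-o(M).
\]

Call a term *aligned* if its kernel has order \(s\) and its center is within \(\eta h\) of a site. By (8), \(|g_{n_j}(z_j)|\) is at most \(1+o(1)\) for aligned terms and at most \(1-\gamma+o(1)\) for the others. For large \(\ell\), the unaligned terms therefore have total cost at most \(3\delta M/\gamma\).

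Delete those terms, and move each remaining center to its nearest site. By Lemma 2(b), this changes the samples by at most \(\vartheta M\) in norm, where \(\vartheta=2\varpi(\eta)+3\delta/\gamma\). We will arrange that \(\vartheta\le1\).

*The volumes.* Suppose that the size is at most \((1-\varepsilon)M\). Then \(y(t)\) is within \(\vartheta M\) of a vector of norm at most \(2M\) in the span of at most \((1-\varepsilon)M\) atoms \(v_n(hm)\). There are at most \(2^{NM}\) such spans. In each, the ball of radius \(2M\) has a \(\vartheta M\)-net with at most \((5/\vartheta)^{(1-\varepsilon)M}\) points. Lemma 3 gives \(\operatorname{vol}_M(K)\le(Ch^{2\nu}/M)^M\). All such labels thus lie in a set of volume at most

\[
2^{NM}(5/\vartheta)^{(1-\varepsilon)M}(2\vartheta M)^M\operatorname{vol}_M(K)\le(C\vartheta^\varepsilon h^{2\nu})^M.
\]

Up to the signs of its columns, the matrix of \(t\mapsto y(t)\) is a principal submatrix of the convolution on \(\mathbb Z^d\) with symbol

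\[
h^{-d}\sum_{l\in\mathbb Z^d}\hat k_1\big((\xi+2\pi l)/h\big)\ge ch^{2\nu}.
\]

Its determinant is at least \((ch^{2\nu})^M\) in absolute value. The exceptional \(t\) therefore have measure at most \((C\vartheta^\varepsilon)^M\), with \(C\) independent of \(\eta\) and \(\delta\). Choose \(\eta\), and then \(\delta\), so that \(\vartheta\le1\) and \(C\vartheta^\varepsilon\le1/2\). ∎

Theorems 1 and 9 give the first limit in (3). Theorem 7 and Proposition 8 give the second.

## 5. Scattered Sites

Without the symmetry of a grid, we make the kernels cancel inside small clusters. In this section, we assume that

\[
d\ge4\ \text{ and }\ s-d\notin2\mathbb N,\qquad\text{or}\qquad d=3\ \text{ and }\ s\notin\mathbb N. \tag{9}
\]

In particular, \(\nu\notin\mathbb N\), and \(s\) can be an even integer only if \(d\ge5\).

Let \(D\in\mathbb N\). If \(s\) is not an even integer, let \(I=\{\beta:|\beta|\le D\}\), and let \(\mathcal P\) consist of the polynomials of degree at most \(D\). If \(s\) is even, impose in addition \(\beta_1<s\) in \(I\) and \(\Delta^{s/2}P=0\) in \(\mathcal P\). In both cases, the coefficients indexed by \(I\) are free coordinates on \(\mathcal P\). For even \(s\), this follows by solving the equation recursively in powers of the first variable. Put \(p=|I|\).

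**Lemma 10** *Under (9), for every \(\varepsilon>0\) there are \(D\) and \(C\) with the following property. For \(u\in\mathbb R^I\) and \(\eta\in(0,1]\), there is a measure \(\mu_{u,\eta}\), weak\*-continuous in \(u\), with at most \((\frac1{d+1}+\varepsilon)p\) point masses. They lie in the ball \(|x|\le C\eta\), and*

\[
\|\mu_{u,\eta}\|_{\mathcal M}\le C\eta^{-D}\|u\|_{\ell_1},\qquad\int P\,d\mu_{u,\eta}=\sum_{\beta\in I}u_\beta\,\partial^\beta P(0)\quad(P\in\mathcal P).
\]

**Lemma 11** *Let \(\nu\notin\mathbb N\), and fix \(D\) and \(\varepsilon,\theta>0\). There is a \(c>0\) such that the following holds for large \(M\). Let \(X'\subset X\) be \(\theta h\)-separated, and let \(H\subset\mathbb R^{X'}\subset\mathbb R^M\) be a subspace of dimension at least \(\varepsilon M\). Then there is a \(z\) with \(\operatorname{dist}(z,X)\ge ch\) such that the orthogonal projections onto \(H\) of the vectors \(h^{|\beta|}\partial^\beta v(z)\), \(\beta\in I\), span a parallelepiped of volume at least \(ch^{2\nu p}\).*

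The proofs are in Appendices C and D.

**Theorem 12 (Constant-factor representer theorem for scattered sites)** *Assume (9). For all \(\varepsilon,\theta>0\), there are \(C_{\varepsilon,\theta}\) and \(M_0\) with the following property. Let \(X\subset[0,1]^d\) have \(M\ge M_0\) sites, among which \(M'\) have mutual distances at least \(\theta M^{-1/d}\). Then every \(y\) has an interpolant of cost at most \(C_{\varepsilon,\theta}\|y\|_X\) and size at most*

\[
\frac{M'}{d+1}+(M-M')+\varepsilon M.
\]

**Proof** It suffices to prove the bound with \(3\varepsilon M+1\) in place of \(\varepsilon M\). If \(M'<2\varepsilon M\), use Theorem 1. Otherwise, take \(D\) from Lemma 10.

Start with \(H=\mathbb R^{X'}\). Choose a point by Lemma 11, and replace \(H\) with the orthogonal complement, within \(H\), of the \(p\) projected vectors. Repeat until \(\dim H<\varepsilon M\). The resulting points \(z_j\) give a matrix \(J\) with \(r\) columns \(h^{|\beta|}\partial^\beta v(z_j)\), where \(M'-\varepsilon M<r\le M'\). By Lemma 2, the columns have bounded norms. Orthogonal projection does not increase volumes, so \(\operatorname{vol}J\ge(c^{1/p}h^{2\nu})^r\). This determines \(\Gamma\) in Proposition 5.

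For \(u=(u_j)\) with \(u_j\in\mathbb R^I\) and \(\|u\|_{\ell_1}\le1\), set

\[
f_u=\sum_j\int k(\cdot-z_j-hx)\,d\mu_{u_j,\eta}(x).
\]

Its size is at most \((\frac1{d+1}+\varepsilon)r\), and its cost is at most \(C\eta^{-D}\).

Let \(V_j(x)=v(z_j+hx)\). By Lemma 2, its derivatives up to order \(D+1\) have bounded norms for \(|x|\le c/2\). For small \(\eta\), it therefore differs from its Taylor polynomial \(P_j\) of degree \(D\) by \(O(\eta^{D+1})\) on the support of the measure.

If \(s\) is not even, the components of \(P_j\) lie in \(\mathcal P\). If \(s\) is even, then \((h^2\sigma^{-2}-\Delta)^{s/2}V_j=0\), so the coefficients of \(\Delta^{s/2}P_j\) have norm \(O(h^2)\). Changing the coefficients of \(P_j\) outside \(I\) by \(O(h^2)\) then puts its components in \(\mathcal P\). In both cases, Lemma 10 yields

\[
\|f_u|_X-Ju\|_X\le C(\eta+h^2\eta^{-D}).
\]

Choose \(\eta\), and then \(M_0\), so that this is at most \(1/(2\Gamma)\). Proposition 5 completes the proof. ∎

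## 6. Examples

**Regression.** Let \(f\) solve (1) with \(\lambda>0\). Applied to \(f|_X\), Theorems 7 and 12 give a smaller expansion with the same data-fidelity term and a penalty within a constant factor. Theorem 9 also carries over to the quadratic loss, for every \(\lambda>0\). Indeed, if \(g\) is a subgradient of \(\|\cdot\|_X\) at \(y(t)\), the labels \(y(t)+\lambda g/2\) have the fitted values \(y(t)\).

**Random sites.** Draw the sites independently from a bounded density on the cube. The expected fraction with a neighbor within \(\theta h\) is \(O(\theta^d)\). Moving one site changes the number of such sites by \(O(1)\), so this fraction concentrates by the bounded-differences inequality. Under (9), with probability tending to one, all labels then have interpolants of size at most \((\frac1{d+1}+\varepsilon)M\) and bounded cost ratio. For \(d\ge4\), this covers \(e^{-|x|}\) and all other half-integer Matérn kernels.

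**Distant sites.** Some geometric hypothesis is needed to control the cost. Leave the unit cube, take \(M\) sites at mutual distances at least \(R\), and let all labels equal \(1\). The minimal cost stays bounded as \(R\to\infty\). An expansion of size less than \(M\) has no center within distance less than \(R/2\) of some site, so its cost tends to infinity. Thus \(S_C(X)=M\) for any fixed \(C\), once \(R\) is large.

## 7. Conclusion

For radial Bessel kernels on fine grids in dimension \(d\ge2\), the bound \(M\) of the representer theorem is asymptotically sharp for nearly exact minimizers. A constant factor in the cost lowers it to nearly \(M/(d+1)\), and no factor lowers it further. The same saving holds for well-spread scattered sites under (9).

We have not determined \(\rho(C)\) for intermediate \(C\), and we have not treated scattered sites outside (9). Our proofs give neither explicit constants nor an efficient algorithm.

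## Appendix A. Proof of Lemma 2

**Proof** Suppose that \(\|\partial^\gamma F\|_{L_1}\le a\,t^{-|\gamma|/2}\) for \(|\gamma|\le q\). A Littlewood–Paley decomposition gives

\[
\|\mathrm LF\|_{L_1}\le Ca\Big(1+\sum_{j\ge1}2^{js}\min\{1,(2^j\sqrt t)^{-q}\}\Big)\le Ca(1+t^{-s/2}). \tag{10}
\]

Let \(\chi\) be smooth, equal to \(1\) on \(|x|\le1/4\), and supported in \(|x|\le1/2\). For \(r>0\), let \(F_t\) be the Gaussian in (4), multiplied by \(1-\chi(\cdot/r)\) when \(t\le r^2\). Then

\[
\|\partial^\gamma F_t\|_{L_1}\le C_\gamma\,t^{(d-|\gamma|)/2}e^{-cr^2/t}.
\]

The function \(\tilde k_r=c_0\int_0^\infty e^{-t}t^{\nu-1}F_t\,dt\) equals \(k\) on \(|x|\ge r/2\). For \(|\beta|\ge1\), (10) yields

\[
\|\mathrm L\partial^\beta\tilde k_r\|_{L_1}\le C\int_0^\infty e^{-t}(1+t^{s/2})\,t^{-1-|\beta|/2}e^{-cr^2/t}\,dt\le Cr^{-|\beta|}. \tag{11}
\]

Taking \(r=\operatorname{dist}(z,X)\) proves (a). The case \(\beta=0\) is immediate.

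For (b), take \(r=h\). By (11), the samples of \(\tilde k_h(\cdot-z)-\tilde k_h(\cdot-x_m)\) have norm at most \(C\eta\). They differ from \(v(z)-v(x_m)\) only at the site \(x_m\), and there by at most

\[
Ch^{2\nu}\int_0^1\big(1-e^{-\eta^2/(4\sigma^2t)}\big)t^{\nu-1}\,dt.
\]

This integral tends to zero with \(\eta\). Finally, (10) applied to \(\chi((\cdot-x_m)/h)\) gives \(\|e_m\|_X\le Ch^{-2\nu}\). ∎

## Appendix B. Proof of Lemma 6

**Proof** The determinant is continuous in \((\xi,z')\) and real-analytic in \(z'\). By Fubini's theorem, it suffices to show that it is not identically zero in \(z'\) whenever \(w=e^{\mathrm i\xi_1}\ne\pm1\). Suppose that it is, for such a \(\xi\).

Replace the coset representative \(je_d\) with \(p_j=(0,p_j')\), where \(p'_j=(j^{d-1},\dots,j^2,j)\). This only multiplies the rows by phases. Restrict to \(z'=\zeta e\), where \(e\) is a unit vector with rationally independent coordinates. For \(m=(m_1,m')\in\mathbb Z^d\), we have \(k_\circ(m-z)=\varphi(u_m(\zeta))\), where

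\[
u_m(\zeta)=\zeta^2-2\zeta\,e\cdot m'+|m'|^2+(m_1-\tfrac12)^2.
\]

This polynomial has one root \(\zeta_m\) in the upper half-plane. Its real part is \(e\cdot m'\), and \(|\zeta_m|\to\infty\) as \(|m|\to\infty\). Two distinct indices have the same root exactly when they are \((m_1,m')\) and \((1-m_1,m')\).

On each disc in the \(\zeta\)-plane, all but finitely many terms of the series for \(F_j\) and \(\nabla_zF_j\) are holomorphic and \(O(|\lambda|^{2\nu-q})\). The rows can therefore be continued termwise along paths in the upper half-plane that avoid the roots.

Continue them along a loop, based on the real axis, that encircles \(\zeta_{p_j}\) once and no other root. Only \(\varphi(u_{p_j})\) and \(\varphi(u_{p_j+e_1})\) change. Each gains \(c_*u^\nu\), where \(u=u_{p_j}\), and where \(c_*=e^{2\pi\mathrm i\nu}-1\) if \(\nu\notin\mathbb N\) and \(c_*=2\pi\mathrm i\) otherwise.

Since \(e_1\in\Lambda\), these two functions occur only in \(F_j\), with coefficients \((1-w)^q\) and \(w(1-w)^q\). Thus only row \(j\) changes, and it gains

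\[
c_*(1-w)^q\,u^{\nu-1}\Big((1+w)u,\ \ \nu(1-w),\ \ 2\nu(1+w)(z'-p'_j)\Big). \tag{12}
\]

This increment is unaffected by the loops for the other rows. We continue the vanishing determinant along each loop in turn and subtract. By multilinearity, the matrix with rows (12) is singular.

For real \(\zeta\), we have \(u=\frac14+|z'-p'_j|^2\). Column operations now show that the vectors \((|p'_j|^2,1,p'_j)\), \(j=0,\dots,d\), are dependent. Hence \(\sum_{i=1}^{d-1}j^{2i}\) agrees on \(\{0,\dots,d\}\) with a polynomial in \(j\) of degree less than \(d\). However, its \(d\)th forward difference at \(0\) is positive, because its coefficients are nonnegative and \(2(d-1)\ge d\). This is a contradiction. ∎

## Appendix C. Proof of Lemma 10

This lemma concerns polynomials only, and we use it as a tool without any claim of priority. Its gluing step is in the spirit of Viro's patchworking and of Draisma (2008).

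We need one case of Laface and Postinghel (2013, Theorem 2.1 of the arXiv version). Let \(W\) be a tensor-product polynomial space in \(e\) variables, with all degrees at least three. Then vanishing of the value and gradient at \(b\) generic points imposes \(\min\{b(e+1),\dim W\}\) independent conditions.

**Proof** For a finite-dimensional space \(V\) of smooth functions, let \(\Psi_V(a,z)\in V^*\) be the functional \(F\mapsto\sum_{j\le S}a_jF(z_j)\). Let \(S(V)\) be the least \(S\) for which \(\Psi_V\) has a zero with surjective differential.

A zero with nonzero weights is of this kind if no nonzero \(F\in V\) vanishes with its gradient at all the \(z_j\). Such zeros persist under \(C^1\)-small perturbations. They also pass to subspaces of \(V\), and they survive changes of variables and multiplication of \(V\) by a function that is nonzero at the nodes.

*Three variables.* Let \(\mathcal T\) be the space of trigonometric polynomials on \(\mathbb R^3\) of degree less than \(\ell\) in each variable, with \(\ell\ge3\). For \(o\in\{0,1\}^3\), put

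\[
Z_o=\frac\pi\ell o+\frac{2\pi}\ell\{0,\dots,\ell-1\}^3,
\]

and let \(\bar o\) be the opposite vertex. Every \(F\in\mathcal T\) has the same sum over \(Z_o\) and \(Z_{\bar o}\).

Suppose that \(F\) vanishes with its gradient on both sets. Write

\[
F(x)=\sum_{l\in\{0,\dots,\ell-1\}^3}e^{\mathrm il\cdot x}F_l(e^{-\mathrm i\ell x_1},e^{-\mathrm i\ell x_2},e^{-\mathrm i\ell x_3}),
\]

with \(F_l\) affine in each variable. Average the translates of \(F\) by \((2\pi/\ell)\mathbb Z^3\) against characters. This shows that each \(F_l\) vanishes with its gradient at two opposite vertices of \(\{\pm1\}^3\). It then vanishes at their neighbors, hence at all eight vertices. So \(F=0\), and \(S(\mathcal T)\le2\ell^3\).

*A box.* For \(d\ge4\), let \(W\) consist of the polynomials of degree at most \(2\ell-2\) in each of the first \(d-3\) variables. If \(s\) is even, use degree at most \(s-1\) in the first variable instead. By (9), \(\dim W\to\infty\) with \(\ell\).

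Choose four generic sets \(Y_1,\dots,Y_4\subset\mathbb R^{d-3}\), each with \(b=\lceil\dim W/(d+1)\rceil\) points, and let \(Y\) be their union. The double points at \(Y_i\) impose \(b(d-2)\) conditions, or exhaust \(W\). Each further generic point imposes one more condition until \(W\) is exhausted. Hence, for each \(i\), no nonzero element of \(W\) vanishes on \(Y\) with zero gradient on \(Y_i\).

For the \(i\)th of the four pairs \(\{o,\bar o\}\), put weight \(1\) on \(Y_i\times Z_o\) and weight \(-1\) on \(Y_i\times Z_{\bar o}\). This annihilates \(W\otimes\mathcal T\). Suppose that \(F\in W\otimes\mathcal T\) vanishes with its gradient at all these nodes. The previous step gives \(F(y,\cdot)=0\) for \(y\in Y\). It follows that \(F(\cdot,x)=0\) for \(x\) in each of the eight sets \(Z_o\). These form a grid with \(2\ell\) points per axis, so \(F=0\).

We conclude that \(S(W\otimes\mathcal T)\le8\ell^3b\). Thus, for \(d\ge3\) and large \(\ell\), we have a space \(V\) with \(S(V)\le(\frac1{d+1}+\frac\varepsilon2)\dim V\).

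After a translation of the nodes, substitute \(x_i=2\arctan y_i\) in the three angular variables and clear denominators. This turns \(V\) into the span of the monomials with exponents in a box \(\mathcal B\). Moving the nodes into the positive orthant and multiplying by a monomial gives the same bound for every translate of \(\mathcal B\) in \(\mathbb N_0^d\).

*Gluing.* Write \(S(\mathcal A)\) for the value of \(S\) on the span of the monomials with exponents in \(\mathcal A\). Suppose that \(\beta_i<\alpha\) on \(\mathcal A\) and \(\beta_i>\alpha\) on \(\mathcal A'\). Take configurations \((a,z)\) for \(\mathcal A\) and \((a',z')\) for \(\mathcal A'\). Multiply their \(i\)th coordinates by \(t\) and \(1/t\), and their weights by \(t^{-\alpha}\) and \(t^\alpha\), respectively. The moment of index \(\beta\) of their union is

\[
t^{\beta_i-\alpha}\sum_ja_jz_j^\beta+t^{\alpha-\beta_i}\sum_ja'_j(z'_j)^\beta.
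\]

After multiplication by \(t^{|\alpha-\beta_i|}\), these moments converge locally in \(C^1\) to the product of the two maps \(\Psi\), as \(t\downarrow0\). Hence \(S(\mathcal A\cup\mathcal A')\le S(\mathcal A)+S(\mathcal A')\).

Tile \(\mathbb N_0^d\) with translates of \(\mathcal B\). As \(D\to\infty\), the tiles that meet \(I\) contain \((1+o(1))p\) exponents. Their union can be split into single tiles by successive cuts parallel to the coordinate hyperplanes. So \(S(I)\le(\frac1{d+1}+\varepsilon)p\) for large \(D\).

If \(s\) is even, consider the polynomials of degree at most \(D\) annihilated by \((\partial_1^2+t\sum_{i>1}\partial_i^2)^{s/2}\). They have a basis that converges to \((x^\beta)_{\beta\in I}\) as \(t\downarrow0\). For \(t>0\), they form a rescaled copy of \(\mathcal P\). Thus \(S(\mathcal P)\le S(I)\) in all cases.

*The measures.* By the submersion theorem, \(\Psi_{\mathcal P}\) has a continuous right inverse on a small closed ball about zero. Restrict it to the boundary sphere and scale the weights homogeneously. This gives \(\mu_{u,1}\). Finally, let \(\mu_{u,\eta}\) be the image under \(x\mapsto\eta x\) of \(\mu_{\tilde u,1}\), where \(\tilde u_\beta=\eta^{-|\beta|}u_\beta\). The required identities hold because \(\mathcal P\) is invariant under dilations. ∎

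## Appendix D. Proof of Lemma 11

**Proof** Rescale the sites by \(1/h\), and keep the notation \(x_m\) for them. For \(a\in\mathbb R^{X'}\), put

\[
g_a(z)=h^{-2\nu}\langle a,v(hz)\rangle=\sum_ma_mk^h(z-x_m).
\]

It suffices to find orthonormal \(a^1,\dots,a^p\in H\) and a point \(z\) at distance at least \(c\) from the sites such that \(|\det[\partial^\beta g_{a^i}(z)]|\ge c\).

*Localization.* Tile space with half-open cubes of side \(R\ge2\), to be fixed below. For large \(M\), at most \(2M/R^d\) cubes meet \(X\). Each contains at most \(C_0R^d\) sites of \(X'\), where \(C_0=C_0(\theta,d)\).

The diagonal entries of the orthogonal projector \(\Pi_H\) lie in \([0,1]\), vanish off \(X'\), and sum to at least \(\varepsilon M\). Cubes with more than \(2C_0R^d/\varepsilon\) sites of \(X\) contribute at most \(\varepsilon M/2\) to this sum. Some other cube \(\mathcal Q\) therefore contributes at least \(\varepsilon R^d/4\).

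The operator \(\Pi_H\mathbf 1_{\mathcal Q}\Pi_H\) has rank at most \(C_0R^d\) and spectrum in \([0,1]\). At least \(\varepsilon R^d/8\) of its eigenvalues are thus at least \(\varepsilon/(8C_0)\). On the span \(H_1\subset H\) of their eigenvectors,

\[
|\mathbf 1_{\mathcal Q}a|^2\ge\frac{\varepsilon}{8C_0}|a|^2. \tag{13}
\]

Let \(2\mathcal Q\) and \(3\mathcal Q\) be the open concentric dilates, and put

\[
F_a(z)=g_a(z)-\sum_{x_m\in3\mathcal Q}a_m|z-x_m|^{2\nu}B(h^2|z-x_m|^2).
\]

By (4), (5), and separation,

\[
|\partial^\gamma F_a|\le C^{|\gamma|}\,|\gamma|!\,|a|\quad\text{on }2\mathcal Q,\qquad|\gamma|\ge q, \tag{14}
\]

where \(C\) may depend on \(R\) and \(\theta\). Require the derivatives of \(F_a\) of order less than \(q\) to vanish at the center of \(\mathcal Q\). These are at most \(q^d\) linear conditions. For large \(R\), they leave \(b=\lceil\varepsilon R^d/16\rceil\) orthonormal vectors \(a^1,\dots,a^b\in H_1\).

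Within a cube of side \(O(R)\), the \(\theta\)-neighborhood of the zero set of a nonzero polynomial of degree at most \(2D\) has volume \(O(R^{d-1})\), uniformly in the polynomial (Wongkew, 1993). Fix \(R\) so large that no such zero set contains \(b\) points of \(\overline{\mathcal Q}\) that are \(\theta\)-separated.

*Passage to the limit.* If the lemma fails, there are counterexamples with \(M\to\infty\) and \(c\to0\). Translate their cubes to a common \(\mathcal Q\). Along a subsequence, the sites of \(X'\cap3\mathcal Q\) and of \(X\cap\mathcal Q\) are constant in number and converge. So do the corresponding entries of the \(a^i\).

By (14) and the conditions at the center, we may also assume that each \(F_{a^i}\) converges, with all derivatives, to an analytic function \(F_i\) on \(2\mathcal Q\). Away from the limiting sites, \(g_{a^i}\) then converges with all derivatives to

\[
g_i(z)=B(0)\sum_ma^i_m|z-x_m|^{2\nu}+F_i(z).
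\]

We show that some \(p\times p\) minor of \([\partial^\beta g_i(z)]_{i\le b,\,\beta\in I}\) is not identically zero. The complement of a finite set in \(2\mathcal Q\) is connected. By analyticity, the minor is then nonzero at an interior point of \(\mathcal Q\) that is not a limiting site. This contradicts the choice of the counterexamples.

*Independence of the derivatives.* Write \(\partial^\beta|x|^{2\nu}=|x|^{2\nu-2D}P_\beta(x)\), where \(P_\beta\) is a polynomial of degree at most \(2D\). We first check that the \(P_\beta\), \(\beta\in I\), are independent.

Suppose that \(P(\partial)|x|^{2\nu}=0\) off the origin, where \(P\neq0\) has its exponents in \(I\). Since \(\nu\notin\mathbb N\), the Fourier transform shows that \(P(\mathrm i\omega)|\omega|^{-s}\) agrees with a polynomial off the origin. This forces \(s\) to be an even integer and \(P\) to have degree at least \(s\) in the first variable. The definition of \(I\) excludes this.

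By (13), there are \(b\) limiting sites in \(\overline{\mathcal Q}\) whose coefficient vectors \((a^i_m)_{i\le b}\) are independent. By the choice of \(R\), some \(p\) of them, say \(x_1,\dots,x_p\), satisfy \(\det[P_\beta(-x_i)]\ne0\). Choose linear combinations \(\tilde g_1,\dots,\tilde g_p\) of the \(g_i\) such that the coefficient of \(|z-x_j|^{2\nu}\) in \(\tilde g_i\) is \(\delta_{ij}\), for \(i,j\le p\).

With \(r_i(z)=|z-x_i|^{2\nu-2D}\), multilinearity gives

\[
\det[\partial^\beta\tilde g_i]=\sum_{\mathcal S\subset\{1,\dots,p\}}W_{\mathcal S}\prod_{i\in\mathcal S}r_i.
\]

Each \(W_{\mathcal S}\) is analytic on \(2\mathcal Q\), except at limiting sites other than \(x_1,\dots,x_p\). The top coefficient is \(\det[P_\beta(z-x_i)]\), which is a nonzero polynomial.

Suppose that the sum vanishes identically, and write it as \(U+r_1V\), with \(U\) and \(V\) analytic near \(x_1\). The function \(|t|^{2\nu-2D}\) is not a quotient of analytic functions near \(t=0\). Hence \(V\) vanishes near \(x_1\) on every line through that point, and so vanishes identically. Repeating the argument at \(x_2,\dots,x_p\) shows that the top coefficient vanishes, which is false.

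Therefore \(\det[\partial^\beta\tilde g_i]\not\equiv0\), and the Cauchy–Binet formula gives the required minor. ∎
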